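# Identifying Near-Optimal Decisions from a Fixed Design Is as Hard as Learning the Reward, up to One Logarithm, in Every Convex Symmetric Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner who observes an unknown reward function in Gaussian noise at $n$ decisions fixed in advance. The reward belongs to a known convex, centrally symmetric class of continuous functions on a compact decision set. We prove that if some method finds one $\varepsilon$-optimal decision with probability $3/4$ throughout the class, then a *linear* estimator using the same samples recovers all reward differences uniformly to accuracy $O(\varepsilon\ln(2n))$. The constant is universal. Hence a single bias-plus-width quantity determines, up to one logarithm, the best accuracy for finding a good decision, for returning a near-optimal set that contains every maximizer, and for learning the reward up to an additive constant. The logarithmic loss in this characterization is unavoidable. The proof also determines, up to the logarithm of the rank, the minimax risk of every finite-dimensional Gaussian linear inverse problem with a convex symmetric constraint, in every norm. The lower bound does not extend to unrestricted adaptive sampling.

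## 1 INTRODUCTION

Bhat and Amballa [2022] ask for a set of decisions that contains every optimal decision and only $\varepsilon$-optimal ones. Their algorithm, VSBAI, samples a fixed list of decisions in rounds, forms a linear estimate of the whole reward function, and returns a superlevel set of that estimate. Their lower bound compares only two reward models at a time. This raises a basic question about the template: how much is lost by learning every reward, and by doing so linearly, when only the best decisions are wanted?

We answer this question for fixed designs in every convex symmetric model. Examples are linear-in-parameter models with any norm constraint on the parameter, kernel balls, and convex hulls of symmetric dictionaries.

**Related work.** Without noise, deterministic optimization and uniform approximation are essentially equivalent on convex symmetric classes, and linear approximation methods are optimal [Wasilkowski, 1984; Novak, 1988]. Krieg [2026] gives a recent account and studies randomization. With noise, the equivalence is known for particular classes, such as Hölder balls [Wang et al., 2018].

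For an unconstrained linear parameter, Maiti et al. [2026] characterize fixed-design identification up to constants, using a Gaussian width of the kind studied by Katz-Samuels et al. [2020]. Their lower bound uses a Gaussian prior matched to the design, which a constrained class need not contain. They also show that adaptive sampling can gain a polynomial factor.

For general convex symmetric classes, Donoho [1994] shows that linear estimators are nearly minimax for a *single* linear functional. Applying this at every decision loses a factor of order $\sqrt m$, where $m$ is the smaller of the rank of the design and the logarithm of the number of decisions. This is the best general bound we know of. Nearly minimax estimators of the whole signal are known for special constraint sets and losses [Donoho et al., 1990; Juditsky and Nemirovski, 2020], and for convex sets under direct observation and Euclidean loss [Neykov, 2023].

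**Contributions.**

1. We reduce the factor $\sqrt m$ to $O(\ln m)$, for every class and every design (Theorem 3.2 and Corollary 4.2).
2. We deduce a formula for the minimax risk in any norm, accurate to one logarithm (Corollary 4.3).
3. We show that the logarithm in these results is sharp (Theorem 5.1). We also show that even nonlinear uniform estimation is not within a constant factor of optimization (Proposition 5.2).

The proof of the lower bound starts from a prior that defeats all linear estimators. Nonlinear methods may do well on this prior. We therefore repeatedly replace the random reward by its posterior mean. Each step lowers the expected maximum by $O(\varepsilon)$ and shrinks the signal geometrically.

This scheme is inspired by the fragmentation arguments for spread set systems [Alweiss et al., 2021; Frankston et al., 2021] and their Bayesian form [Mossel et al., 2022]. Coupling a Gaussian vector with a random index goes back to Fernique, and inequality (9) below is of the type used by Russo and Zou [2016].

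## 2 PROBLEM SETUP

Let $\mathcal D$ be a compact metric space. Let $\mathcal G$ be a nonempty convex set of continuous real functions on $\mathcal D$ with $\mathcal G=-\mathcal G$. The linear-in-parameter case is $g_\mu(s)=\phi(s)^{\rm T}\mu$, with $\phi$ continuous and $\mu$ in a convex symmetric set $\Theta\subseteq\mathbb R^f$. We do not require $\mathcal G$ to be finite-dimensional.

Choosing $s_t\in\mathcal D$ yields the reward $g(s_t)+\eta_t$, where $g\in\mathcal G$ is unknown.

**Assumption 1.** The noise samples are independent and $\sigma$-sub-Gaussian.

**Assumption 2.** The noise samples are independent $\mathcal N(0,\sigma^2)$ variables.

Assumption 2 is in force unless stated otherwise. Write
$$\mathcal O_\varepsilon(g)=\{s:g(s)\ge\max g-\varepsilon\}.$$
Additive constants do not affect this set, so we fix $s_0\in\mathcal D$ and estimate $\bar g=g-g(s_0)$.

Throughout, $\varepsilon>0$, $\delta\in(0,1/4]$, $\kappa=\sqrt{2\ln(1/\delta)}$ and $\ln_+x=\ln\max\{1,x\}$. The letters $C,C_0,\dots$ denote universal constants, and $\|\cdot\|$ is the Euclidean or operator norm. Algorithms are measurable and stop almost surely. A returned set comes with one designated member.

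A *design* is a list $p_1,\dots,p_n\in\mathcal D$, with repetitions allowed. Define
$$Tg=\sigma^{-1}[g(p_1),\dots,g(p_n)]^{\rm T},\qquad m=\min\{\dim\operatorname{span}T\mathcal G,\ 2\ln|\mathcal D|\}.$$
Thus $m\le n$ always, and $m\le f$ in the linear-in-parameter case.

The worst-case bias of a weight vector $a\in\mathbb R^n$ at the decision $s$ is
$$b(s,a)=\sup_{g\in\mathcal G}\,[\bar g(s)-a^{\rm T}Tg].$$
By symmetry, inserting absolute values does not change this supremum. Let $Z\sim\mathcal N(0,I_n)$. For a bounded Borel map $a:\mathcal D\to\mathbb R^n$ and a number of rounds $k\ge1$, put
$$\omega_k(a)=\sup_s b(s,a(s))+\frac1{\sqrt k}\Big(\mathbb E\sup_s|a(s)^{\rm T}Z|+\kappa\sup_s\|a(s)\|\Big),\qquad \Omega_k=\inf_a\omega_k(a).\tag{1}$$

## 3 LOWER BOUND

**Definition 3.1.** An algorithm with stopping time $\tau$ is *covered* by the design if
$$\mathbb E_g\sum_{t=1}^{\tau}g(s_t)^2\le\sum_{i=1}^ng(p_i)^2\quad\text{for every }g\in\mathcal G.$$

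Any algorithm that samples the design once is covered, however it processes the data. Random designs are also included in the linear-in-parameter case. Suppose the decisions and stopping time do not depend on the rewards, and $\mathbb E\tau=N$. Apply Carathéodory's theorem to $\mathbb E\sum_t\phi(s_t)\phi(s_t)^{\rm T}$ and round the weights up. This gives a covering design with $n\le N+f(f+1)/2+1$.

**Theorem 3.2.** *Suppose an algorithm covered by the design returns a point of $\mathcal O_\varepsilon(g)$ with probability at least $1-\delta$, for every $g\in\mathcal G$. Then, for every $k\ge1$,*
$$\Omega_k\le600\,\varepsilon\left(1+\frac{\ln_+(m/\kappa^2)}{\ln(4k)}\right).\tag{2}$$

The proof is in Appendix A. For $k=1$, inequality (2) bounds the achievable $\varepsilon$ from below by $\Omega_1/(C\ln(2n))$. The logarithm disappears when $\ln(1/\delta)$ is at least of order $m$. For $\gamma\in(0,1]$, it is replaced by $O(1/\gamma)$ if the linear estimator is allowed $k\ge m^\gamma$ rounds.

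## 4 A TEMPLATE ALGORITHM

The following algorithm keeps the structure of VSBAI and replaces its least-squares weights by weights chosen through (1).

**Algorithm 1.** Given a design, weights $a$, a number of rounds $k$ and a tolerance $\omega$:

1. Sample the design $k$ times. Let $y\in\mathbb R^n$ be the vector of average rewards divided by $\sigma$.
2. Set $\hat g(s)=a(s)^{\rm T}y$.
3. Return $\hat{\mathcal D}=\{s:\hat g(s)\ge\sup\hat g-2\omega\}$.

**Proposition 4.1.** *Take $\omega=\omega_k(a)$. For every $g\in\mathcal G$, with probability at least $1-\delta$,*
$$\|\hat g-\bar g\|_\infty\le\omega\qquad\text{and}\qquad\arg\max g\subseteq\hat{\mathcal D}\subseteq\mathcal O_{4\omega}(g).$$
*Under Assumption 1 the same holds with $\omega=C\omega_k(a)$. Conversely, under Assumption 2, if $\mathbb P_g(\|\hat g-\bar g\|_\infty\le e)\ge1-\delta$ for all $g\in\mathcal G$, then $\omega_k(a)\le Ce$.*

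Now fix a design, sampled once. Define the following infimal accuracies, each required with probability $1-\delta$ for all $g\in\mathcal G$:

- $e_{\rm pt}$, for returning a point of $\mathcal O_\varepsilon(g)$;
- $e_{\rm set}$, for returning a set between $\arg\max g$ and $\mathcal O_\varepsilon(g)$;
- $e_{\rm unif}$, for estimating $\bar g$ uniformly by any method;
- $e_{\rm lin}$, for estimating $\bar g$ uniformly by a linear method.

**Corollary 4.2.** *For every convex symmetric class and every design,*
$$e_{\rm pt}\le e_{\rm set}\le4e_{\rm unif}\le4e_{\rm lin}\le4\Omega_1\le2400\big(1+\ln_+(m/\kappa^2)\big)\,e_{\rm pt}.$$

The argument uses only the linearity of $T$, so it also applies outside bandit problems. Let $y=A\mu+Z$, where $A\in\mathbb R^{n\times f}$ and $\mu$ lies in a convex symmetric set $\Theta$. Let $\|\cdot\|_\diamond$ be any seminorm on $\mathbb R^f$, with dual ball
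$$\mathcal D=\{s:s^{\rm T}\mu\le\|\mu\|_\diamond\text{ for all }\mu\in\mathbb R^f\}.$$
Define
$$\mathcal R=\inf_{\hat\mu}\sup_{\mu\in\Theta}\mathbb E\|\hat\mu-\mu\|_\diamond,\qquad W=\inf_a\Big\{\sup_{s\in\mathcal D,\,\mu\in\Theta}|s^{\rm T}\mu-a(s)^{\rm T}A\mu|+\mathbb E\sup_{s\in\mathcal D}|a(s)^{\rm T}Z|\Big\}.$$

**Corollary 4.3.** *For all such $A$, $\Theta$ and $\|\cdot\|_\diamond$,*
$$\frac{W}{4800\,(1+\ln_+\operatorname{rank}A)}\le\mathcal R\le2W.$$

The upper bound comes from fitting a parameter to linear estimates, as in the polyhedral estimate of Juditsky and Nemirovski [2020]. The lower bound is the new part. It is consistent with the known failure of linear estimators of $\mu$ over $\ell_1$ balls, because $a(s)$ need not be linear in $s$ and the fitting step is nonlinear.

The results of this section are proved in Appendix B.

## 5 SHARPNESS

In this section $\delta=1/4$. The first result shows that the factor in (2) has the right order for every $k$.

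**Theorem 5.1.** *For all integers $k,L\ge1$, there are a convex symmetric linear-in-parameter model on a finite decision set, a noise level, and a design with $\ln n\le CL\ln(4k)$, such that*

1. *$\Omega_k\ge L$;*
2. *a nonlinear estimator using one round satisfies $\|\hat g-\bar g\|_\infty\le6$ with probability at least $1-1/(4L)$, for every $g\in\mathcal G$.*

*For $k=1$, the construction also gives an instance of Corollary 4.3 with $W\ge L$ and $\mathcal R\le13$.*

The second result shows that the constant-factor equivalence of the noiseless theory fails even when nonlinear estimators are allowed.

**Proposition 5.2.** *For every integer $L\ge2$, there are a convex symmetric model, a noise level and a design with $e_{\rm pt}\le6/L$ and $e_{\rm unif}\ge1/30$.*

## 6 CONCLUSION

For fixed designs in convex symmetric models with Gaussian noise, thresholding a well-chosen linear estimate is within one logarithm of the best possible identification accuracy. That logarithm can be necessary.

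Our results are statistical, and we do not give an efficient way to compute the weights in (1). We also do not determine the exact worst-case ratio $e_{\rm unif}/e_{\rm pt}$, which is unbounded and $O(\ln n)$. Some restriction on adaptivity in Theorem 3.2 is necessary, by the example of Maiti et al. [2026].

## References

- R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
- S. P. Bhat and C. Amballa. Identifying near-optimal decisions in linear-in-parameter bandit models with continuous decision sets. *UAI*, PMLR 180:181–190, 2022.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
- K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.
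- A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*, 2020.
- J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.
- D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.
- E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.
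- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.
- G. Wasilkowski. Some nonlinear problems are as easy as the approximation problem. *Comput. Math. Appl.*, 1984.

## A PROOF OF THEOREM 3.2

We use two standard facts.

- *Minimax theorem* [Sion, 1958]. Consider a real function on a product of two convex sets, one of them compact. If it is convex and lower semicontinuous in the minimized variable, and concave and upper semicontinuous in the maximized variable, then the infimum and supremum commute.
- *Selection.* A compact subset of $\mathcal D\times\mathbb R^n$ that projects onto $\mathcal D$ contains the graph of a Borel map. One may take the lexicographically smallest point of each section.

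Note also that $b$ is jointly lower semicontinuous, being a supremum of continuous functions.

Let $P_g$ be the law of the returned point. By the chain rule, the divergence between the stopped histories under $g$ and $g'$ is $\mathbb E_g\sum_{t\le\tau}(g-g')(s_t)^2/(2\sigma^2)$. Data processing and Definition 3.1 therefore give
$$P_g(\mathcal O_\varepsilon(g))\ge1-\delta,\qquad {\rm KL}(P_g\|P_0)\le\tfrac12\|Tg\|^2,\qquad{\rm KL}(P_g\|P_{-g})\le2\|Tg\|^2.\tag{3}$$
The rest of this appendix uses only (3) and the linearity of $T$.

We state three lemmas and prove them after the theorem. The first records what a comparison of two models yields.

**Lemma A.1.** *Let $\rho=8\varepsilon/\kappa$. Every $g\in\mathcal G$ satisfies*
$$\max g-\min g\le2\varepsilon+\rho\|Tg\|.\tag{4}$$
*Moreover, there is a Borel map $a^0$ with $b(s,a^0(s))\le2\varepsilon$ and $\|a^0(s)\|\le\rho\le5\varepsilon$ for all $s$.*

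The second converts the guarantee in probability into one in expectation. This prevents failures from compounding during the iteration.

**Lemma A.2.** *There are an experiment $Y$, with law $Q_g$ under $g$, and a decision rule $\hat s(Y)$ such that, for all $g\in\mathcal G$,*
$$\mathbb E_{Q_g}\,g(\hat s(Y))\ge\max g-13\varepsilon,\qquad{\rm KL}(Q_g\|Q_0)\le2\|Tg\|^2.\tag{5}$$

The third produces a prior from the failure of linear estimators. For $c>0$, a finite set $\mathcal D'\subseteq\mathcal D$ and vectors $a=(a_s)_{s\in\mathcal D'}$, put
$$\beta_s(a_s)=b(s,a_s)+c\kappa\|a_s\|,\qquad\Phi(a)=\mathbb E\max_{s\in\mathcal D'}\,[\beta_s(a_s)+c\,a_s^{\rm T}Z].$$

**Lemma A.3.** *There are a $\mathcal D'$-valued random variable $Y_0$ coupled with $Z$, and functions $H_0\in\mathcal G$ and $U\in\mathbb R^n$ of $Y_0$, such that*
$$TH_0=c\,\mathbb E[Z+U\mid Y_0],\qquad\|U\|\le2\kappa,\qquad\mathbb E\max\bar H_0\ge\inf\Phi-\varepsilon.\tag{6}$$

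**Proof of Theorem 3.2.** Set $c=1/(4\sqrt k)$. Fix a finite set $\mathcal D'$ and take $Y_0,H_0,U$ from Lemma A.3.

*Step 1: a chain of posterior means.* Given $Z,Y_0,\dots,Y_j$, draw $Y_{j+1}$ from $Q_{H_j}$, and define
$$H_{j+1}=\mathbb E[H_j\mid Y_{j+1}].$$
We condition on the newest observation only. Each $H_j$ lies in the convex hull of the finitely many values of $H_0$, and hence in $\mathcal G$. Since $H_j$ is a function of $Y_j$, the sequence $(Z,U),Y_0,Y_1,\dots$ is a Markov chain. By (6) and induction,
$$TH_j=c\,\mathbb E[Z+U\mid Y_j].\tag{7}$$

*Step 2: the maximum decreases slowly.* Let $M_j=\mathbb E\max\bar H_j$. The tower property and (5) give
$$M_{j+1}\ge\mathbb E\bar H_{j+1}(\hat s(Y_{j+1}))=\mathbb E\bar H_j(\hat s(Y_{j+1}))\ge M_j-13\varepsilon.\tag{8}$$

*Step 3: the signal decreases quickly.* If a law $\nu$ has mean $z$, the variational formula for divergence, applied to $x\mapsto z^{\rm T}x$, gives ${\rm KL}(\nu\|\mathcal N(0,I))\ge\|z\|^2/2$. Averaging over conditional laws shows that, for any $Y$,
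$$\mathbb E\big\|\mathbb E[Z\mid Y]\big\|^2\le2I(Z;Y),\tag{9}$$
where $I$ denotes mutual information.

Let $E_j=(\mathbb E\|TH_j\|^2)^{1/2}$. Data processing and (5) give
$$I(Z;Y_{j+1})\le I(H_j;Y_{j+1})\le\mathbb E\,{\rm KL}(Q_{H_j}\|Q_0)\le2E_j^2.$$
Combining this with (7), (9) and $\|U\|\le2\kappa$ yields
$$E_{j+1}\le2cE_j+2c\kappa.$$

We also have $E_0\le c\sqrt m+2c\kappa$. The bound by the dimension follows by projecting (6) onto $\operatorname{span}T\mathcal G$ and using Jensen's inequality. The bound by $2\ln|\mathcal D|$ follows from (9) and $I(Z;Y_0)\le\ln|\mathcal D'|$. Since $4c\le1$, induction gives
$$E_j\le(4k)^{-j/2}\sqrt m+\kappa.$$

Take $J=\lceil\ln_+(m/\kappa^2)/\ln(4k)\rceil$. Then $E_J\le2\kappa$, so (4) gives $M_J\le18\varepsilon$. By (6) and (8),
$$\inf\Phi\le(19+13J)\varepsilon<B,\qquad\text{where }B=(20+13J)\varepsilon.$$

*Step 4: weights on all of $\mathcal D$.* Choose $a$ with $\Phi(a)\le B$. Jensen's inequality gives $\beta_s(a_s)\le B$ for each $s$. Since $\beta_s\ge0$, we also have $c\,\mathbb E\max_sa_s^{\rm T}Z\le B$. The largest absolute value in a list is at most its range plus the absolute value of any one entry. As $\kappa\ge1$, it follows that
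$$b(s,a_s)\le B,\qquad c\kappa\|a_s\|\le B,\qquad c\,\mathbb E\max_s|a_s^{\rm T}Z|\le3B.\tag{10}$$

These bounds do not depend on $\mathcal D'$. Let $\mathcal D'$ increase to a countable dense set, and take a diagonal subsequence of the bounded weights. By lower semicontinuity, and by dominated and monotone convergence, the limit satisfies (10) on that dense set.

The closure of the graph of the limit is compact and projects onto $\mathcal D$. Passing to the closure preserves the first two bounds and does not change $\sup|a_s^{\rm T}Z|$. A Borel selection therefore satisfies (10) on $\mathcal D$.

Finally, $k^{-1/2}=4c$, so $\Omega_k\le B+4(3B+B)=17B$. This implies (2). □

It remains to prove the lemmas.

**Proof of Lemma A.1.** Suppose $\max g-\min g>2\varepsilon$. Then $\mathcal O_\varepsilon(g)$ and $\mathcal O_\varepsilon(-g)$ are disjoint. By (3) and data processing,
$$2\|Tg\|^2\ge(1-2\delta)\ln\frac{1-\delta}{\delta}>\frac14\ln\frac1\delta=\frac{\kappa^2}8.$$
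Hence $\|Tg\|\le\kappa/4$ implies $\max g-\min g\le2\varepsilon$. Applying this to $g/\max\{1,4\|Tg\|/\kappa\}\in\mathcal G$ proves (4).

By the minimax theorem and (4),
$$\min_{\|a\|\le\rho}b(s,a)=\sup_{g\in\mathcal G}\,[\bar g(s)-\rho\|Tg\|]\le2\varepsilon.$$
Select $a^0$ from the compact set $\{(s,a):\|a\|\le\rho,\ b(s,a)\le2\varepsilon\}$. Lastly, $\kappa\ge\sqrt{2\ln4}>8/5$, so $\rho\le5\varepsilon$. □

**Proof of Lemma A.2.** Let $Y=(y',S_1,S_2,\dots)$ have independent components, where $y'=Tg+\xi$ with $\xi\sim\mathcal N(0,I_n)$, and $S_i\sim P_{g/i}$. This experiment is used only in the proof, and the learner need not be able to perform it. By (3),
$${\rm KL}(Q_g\|Q_0)\le\tfrac12(1+\pi^2/6)\|Tg\|^2\le2\|Tg\|^2.$$

Put $v_i=a^0(S_i)^{\rm T}y'$. This sequence is bounded, so $v_i-i\varepsilon$ has a smallest maximizer $\hat\imath$. Set $\hat s=S_{\hat\imath}$.

Write $\zeta_i=a^0(S_i)^{\rm T}\xi$, so that $|v_i-\bar g(S_i)-\zeta_i|\le2\varepsilon$. Let $N$ be the first $i$ with $S_i\in\mathcal O_\varepsilon(g/i)=\mathcal O_{i\varepsilon}(g)$. Then $\mathbb EN\le4/3$, and $\mathbb E\zeta_N=0$ by independence. Comparing $\hat\imath$ with $N$ gives
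$$\max g-g(\hat s)\le2N\varepsilon+4\varepsilon-\zeta_N+\sum_{i\ge1}(\zeta_i-i\varepsilon)_+.$$
Given the points $S_i$, each $\zeta_i$ is centered Gaussian with variance at most $25\varepsilon^2$. With $\chi\sim\mathcal N(0,1)$, the last sum therefore has expectation at most
$$\varepsilon\int_0^\infty\mathbb E(5\chi-u)_+\,du=\frac{25\varepsilon}4.$$
Since $8/3+4+25/4<13$, the lemma follows. □

**Proof of Lemma A.3.** Let $\mathcal C$ be the set of arrays
$$(\pi_s,v_s)_{s\in\mathcal D'}=\big(\mathbb P(Y_0=s),\ \mathbb E[Z\,1_{\{Y_0=s\}}]\big)_{s\in\mathcal D'}$$
arising from couplings of $Z$ with a $\mathcal D'$-valued variable $Y_0$. The families of conditional probabilities $\mathbb P(Y_0=s\mid Z)$ form a convex, weakly compact set in $L^2$. Its image $\mathcal C$ is therefore convex and compact.

Restrict $a$ to the convex set on which every $\beta_s$ is finite. This set is nonempty by Lemma A.1. On it,
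$$\Phi(a)=\max_{(\pi,v)\in\mathcal C}\sum_s[\pi_s\beta_s(a_s)+c\,a_s^{\rm T}v_s].$$
The minimax theorem provides a coupling for which
$$\inf\Phi=\sum_{s:\pi_s>0}\pi_s\lambda_s,\qquad\lambda_s=\inf_{a\in\mathbb R^n}[\beta_s(a)+c\,a^{\rm T}z_s],\qquad z_s=\mathbb E[Z\mid Y_0=s].$$
Each of these $\lambda_s$ is finite, because $\lambda_s<\infty$ and $\inf\Phi\ge0$.

Fix such an $s$, and let $x(g)=(\|Tg-cz_s\|-c\kappa)_+$. Restricting to $\|a\|\le R$ and applying the minimax theorem again gives
$$\lambda_s\le\sup_{g\in\mathcal G}\,[\bar g(s)-R\,x(g)].$$
Choose $h_s\in\mathcal G$ with $\bar h_s(s)-R\,x(h_s)\ge\lambda_s-\varepsilon$. By (4),
$$(R-\rho)\,x(h_s)\le3\varepsilon+\rho c(\|z_s\|+\kappa)-\lambda_s.$$
The right side does not depend on $R$, so for large $R$ we obtain $x(h_s)\le c\kappa$. Thus
$$\|Th_s-cz_s\|\le2c\kappa\qquad\text{and}\qquad\bar h_s(s)\ge\lambda_s-\varepsilon.$$
The choices $H_0=h_{Y_0}$ and $U=c^{-1}TH_0-z_{Y_0}$ satisfy (6). □

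## B PROOFS OF THE RESULTS IN SECTION 4

**Proof of Proposition 4.1.** We have $y=Tg+\xi/\sqrt k$ with $\xi\sim\mathcal N(0,I_n)$, so
$$\|\hat g-\bar g\|_\infty\le\sup_sb(s,a(s))+k^{-1/2}\sup_s|a(s)^{\rm T}\xi|.$$
The last supremum is Lipschitz in $\xi$ with constant $\Lambda=\sup_s\|a(s)\|$. By Gaussian concentration, it exceeds its mean by more than $\kappa\Lambda$ with probability at most $e^{-\kappa^2/2}=\delta$.

Suppose $\|\hat g-\bar g\|_\infty\le\omega$. A maximizer $s^*$ satisfies $\hat g(s^*)\ge\max\bar g-\omega\ge\sup\hat g-2\omega$. Any $s\in\hat{\mathcal D}$ satisfies $\bar g(s)\ge\sup\hat g-3\omega\ge\max\bar g-4\omega$. This proves both inclusions.

Under Assumption 1, the components of $\xi$ are independent and 1-sub-Gaussian. Talagrand's comparison inequality [Vershynin, 2018, Section 8.6] gives
$$\sup_s|a(s)^{\rm T}\xi|\le C\big(\mathbb E\sup_s|a(s)^{\rm T}Z|+u\Lambda\big)$$
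with probability at least $1-2e^{-u^2}$. Take $u=\kappa$.

For the converse, every bias is at most $e$, since a larger bias gives an error above $e$ with probability at least $1/2$. Now take $g=0$. The Gaussian tail at each single $s$ gives $\kappa\Lambda/\sqrt k\le Ce$. The variable $k^{-1/2}\sup_s|a(s)^{\rm T}Z|$ has median at most $e$ and standard deviation at most $\Lambda/\sqrt k$. Its mean is therefore at most $Ce$. □

**Proof of Corollary 4.2.** The first and third inequalities hold by definition. The thresholding argument above applies to any estimator, which gives the second. Proposition 4.1 gives the fourth, and Theorem 3.2 gives the last. □

**Proof of Corollary 4.3.** Put $g_\mu(s)=s^{\rm T}\mu$ and $s_0=0$. Given weights $a$, let $\hat\mu$ minimize $\sup_s|s^{\rm T}\mu'-a(s)^{\rm T}y|$ over $\mu'\in\Theta$, up to an arbitrarily small error. Up to that error,
$$\|\hat\mu-\mu\|_\diamond\le2\sup_s|s^{\rm T}\mu-a(s)^{\rm T}y|.$$
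Hence $\mathcal R\le2W$.

Conversely, take $R'>\mathcal R$ and an estimator $\hat\mu$ with risk at most $R'$. By Markov's inequality, its error is at most $4R'$ with probability at least $3/4$. On that event, a maximizer of $s^{\rm T}\hat\mu$ over $\mathcal D$ is $8R'$-optimal.

Thus (3) holds with $\varepsilon=8R'$, $\delta=1/4$ and $A\mu$ in place of $Tg$. Appendix A applies verbatim with models indexed by $\mu$, whether or not $\mu\mapsto g_\mu$ is injective. It gives $W\le\Omega_1\le4800R'(1+\ln_+\operatorname{rank}A)$. □

## C PROOF OF THEOREM 5.1

The decisions will be paths in a tree. Every level contributes to the error of a linear estimator. A nonlinear estimator can instead use the signal energy at deep levels to locate the earlier nodes of a path. We need one standard packing fact.

**Lemma C.1.** *Let $d\ge1$ be an integer, $\eta\in(0,1/2]$ and $M\le e^{2d}$. There are isometries $R_1,\dots,R_M:\mathbb R^d\to\mathbb R^N$, with $N\le C_0d/\eta^2$, such that $\|R_q^{\rm T}R_{q'}\|\le\eta$ for $q\ne q'$.*

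**Proof.** Choose the isometries independently and uniformly at random. For fixed unit vectors $u,v$ and $q\ne q'$,
$$\mathbb P(|u^{\rm T}R_q^{\rm T}R_{q'}v|>\eta/2)\le2e^{-N\eta^2/8}.$$
The operator norm is at most twice the maximum over pairs from a $1/4$-net of size at most $9^d$. A union bound over at most $e^{4d}81^d$ events completes the proof. □

**Proof of Theorem 5.1.**

*The model.* Let $K=C_1k^2$, where $C_1$ is a sufficiently large universal integer, and put $d_j=K^{L+j}$. The nodes at level $j$ are
$$V_j=\prod_{i=1}^j\{\pm d_i^{-1/2}\}^{d_i},\qquad j=1,\dots,L,$$
and $V_0$ consists of the root. Note that $|V_j|\le e^{2d_j}$. Write $q|i$ for the prefix of $q$ at level $i$.

A parameter $\mu$ assigns a vector $\mu_q\in\mathbb R^{d_j}$ to each $q\in V_{j-1}$, for $j=1,\dots,L$. Define
$$\Theta=\Big\{\mu:\sum_{q\in V_{j-1}}\|\mu_q\|\le1\text{ for each }j\Big\},\qquad g_\mu(x)=\sum_{j=1}^Lx_j^{\rm T}\mu_{x|j-1}\quad(x\in V_L).$$

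Apply Lemma C.1 with $d=d_L$ and $\eta=2^{-L}$, keeping only first columns. This gives unit vectors $\psi_v$, indexed by the nodes at levels below $L$, whose pairwise inner products are at most $2^{-L}$ in absolute value.

For $0\le i<j\le L$, let $\eta_{ij}=2^{i-j}$. Take isometries $R^{ij}_q:\mathbb R^{d_j}\to\mathbb R^{N_{ij}}$, $q\in V_{j-1}$, from Lemma C.1 with $\eta=\eta_{ij}$. Let $A\mu\in\mathbb R^n$ consist of the blocks
$$(A\mu)_{ij}=\alpha_{ij}\sum_{q\in V_{j-1}}\psi_{q|i}\otimes R_q^{ij}\mu_q,\qquad\alpha_{ij}=\eta_{ij}\sqrt{d_j/k}.$$
Then $n\le L^2C_0^2\,16^Ld_L^2\le K^{5L}$, which gives the stated bound on $\ln n$.

Finally, let $\mathcal D=V_L\cup\{s_0,p_1,\dots,p_n\}$ and $\sigma=d_L^{-1/2}$. Set $g_\mu(s_0)=0$ and $g_\mu(p_\ell)=\sigma(A\mu)_\ell$. Then $Tg_\mu=A\mu$ and $|g_\mu(p_\ell)|\le1$.

*Linear estimators.* For $x\in V_L$, define $\mu(x)\in\Theta$ by $\mu(x)_{x|j-1}=x_j$, with all other vectors zero. Then $g_{\mu(x)}(x)=L$.

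Group the blocks by their index $j$. The $j$th group of $A\mu(x)$ equals
$$\gamma_j\sqrt{d_j/k}\;B_{x|j-1}\,x_j,\qquad\gamma_j^2=\sum_{i<j}\eta_{ij}^2\le\tfrac13,$$
where each $B_q$ is an isometry.

Let $Z'_j,Z''_j$ be independent standard Gaussian vectors on the $j$th group. Define recursively
$$X_j=d_j^{-1/2}\operatorname{sign}(B_{X|j-1}^{\rm T}Z'_j).$$
Each $X_j$ is uniform and independent of $Z'_1,\dots,Z'_{j-1}$. Consequently,
$$\mathbb E[Z'_j\mid X]=\mathbb E[Z'_j\mid X_1,\dots,X_j]=\sqrt{2d_j/\pi}\;B_{X|j-1}X_j.$$

Put $r_j=\gamma_j\sqrt{\pi/2}<1$ and $Z_j=r_jZ'_j+(1-r_j^2)^{1/2}Z''_j$. Then $Z$ is standard Gaussian and $A\mu(X)=k^{-1/2}\mathbb E[Z\mid X]$. For any weights $a$,
$$L\le\sup_sb(s,a(s))+\mathbb E\,a(X)^{\rm T}A\mu(X)=\sup_sb(s,a(s))+k^{-1/2}\,\mathbb E\,a(X)^{\rm T}Z.\tag{11}$$
The right side is at most $\omega_k(a)$, which proves statement 1.

*Flagging nodes.* Observe $y=A\mu+Z$. For $v\in V_i$ and $j>i$, form $Y_{v,j}=(\psi_v^{\rm T}\otimes I)y_{ij}$. Its law is $\mathcal N(\alpha_{ij}u_{v,j},I)$, where
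$$u_{v,j}=\sum_{q\in V_{j-1}}(\psi_v^{\rm T}\psi_{q|i})R_q^{ij}\mu_q,\qquad\|u_{v,j}\|\le1.$$
For every $q\in V_{j-1}$ with $q|i=v$, we have
$$\|\mu_q\|-\eta_{ij}\le\|u_{v,j}\|\le\sum_{q'\in V_{j-1}:\,q'|i=v}\|\mu_{q'}\|+2^{-L}.\tag{12}$$
The left inequality follows by applying $(R_q^{ij})^{\rm T}$ to $u_{v,j}$. The right one follows from the near-orthogonality of the vectors $\psi_v$.

For $i\ge1$, set $S_{v,j}=(\|Y_{v,j}\|^2-N_{ij})/\alpha_{ij}^2$. We use the bound $\mathbb P(|\chi_N^2-N|>2\sqrt{Nw}+2w)\le2e^{-w}$ of Laurent and Massart [2000], and the Gaussian tail bound for the cross term, both with $w=3d_i$. With probability at least $1-4e^{-3d_i}$,
$$\big|S_{v,j}-\|u_{v,j}\|^2\big|\le\frac{2\sqrt{N_{ij}w}+2w+2\alpha_{ij}\sqrt{2w}}{\alpha_{ij}^2}\le Ck\,\eta_{ij}^{-3}K^{-(j-i)/2}\le\eta_{ij}^2.\tag{13}$$
The last step holds once $\sqrt K\ge32Ck$. By a union bound, (13) holds for all $v$ and $j$, except with probability at most $4L^2e^{-d_1}\le1/(8L)$. Assume that it does.

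For $i\ge1$, call $v\in V_i$ *flagged* if $S_{v,j}\ge5\eta_{ij}^2$ for some $j>i$. Leaves are never flagged. Inequalities (12) and (13) have two consequences.

(a) If $v\in V_i$ is not flagged, then $\|\mu_q\|\le4\eta_{ij}$ for all $j>i$ and all $q\in V_{j-1}$ with $q|i=v$.

(b) If $v\in V_i$ is flagged, then $\sum_{q\in V_{j-1}:\,q|i=v}\|\mu_q\|\ge2^{-L}$ for some $j>i$. Hence all flagged nodes belong to a deterministic set $\mathcal H$, depending on $\mu$, with $|\mathcal H|\le L^22^L$.

*The estimator.* For $v=(q,x_j)\in V_j$, put
$$\hat c_v=(R_q^{j-1,j}x_j)^{\rm T}Y_{q,j}/\alpha_{j-1,j}.$$
This estimates $x_j^{\rm T}\mu_q$ with bias at most $2^{-L}$ and standard deviation $2\sqrt{k/d_j}\le2K^{-L/2}$. By Markov's inequality, the absolute noise terms of the nodes in $\mathcal H$ sum to at most $1/2$, except with probability at most $4L^22^LK^{-L/2}\le1/(8L)$.

For $x\in V_L$, let $\ell\ge1$ be the first level at which $x|\ell$ is not flagged. Set $\hat g(x)=\sum_{1\le j<\ell}\hat c_{x|j}$, and set $\hat g=0$ outside $V_L$. On the two good events, the error at $x$ has three parts.

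- Levels $j<\ell$ contribute at most $L2^{-L}+1/2\le1$, by (b).
- Level $\ell$ contributes at most $1$.
- Levels $j>\ell$ contribute at most $\sum_{j>\ell}4\cdot2^{\ell-j}\le4$, by (a).

The error outside $V_L$ is at most $1$. This proves statement 2.

For the last assertion, take $k=1$ and $\|\mu\|_\diamond=\max_{x\in V_L}|g_\mu(x)|$. Inequality (11) gives $W\ge L$. The best uniform fit $\hat\mu\in\Theta$ to $\hat g$ has error at most $12$ on the good events and at most $2L$ always. Thus $\mathcal R\le13$. □

## D PROOF OF PROPOSITION 5.2

*The model.* Let $\Psi$ be the upper tail function of $\mathcal N(0,2)$, and put $\alpha_1=1$. Given $\alpha_j$, choose $z_j\ge1$ so that
$$\Psi(z_j+1/L)\le\frac{\alpha_j\Psi(z_j)}{16L^2}.$$
Then choose a rational $\alpha_{j+1}$ between $\alpha_j\Psi(z_j)/(4L)$ and $\alpha_j\Psi(z_j)/(2L)$. Let $n$ be large and such that $n_j=\alpha_jn$ is an integer for $j=1,\dots,L$.

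Take $\Theta=[-1,1]^n$ and $\sigma=1/L$. Set $g_\mu(s_0)=0$ and $g_\mu(p_i)=\mu_i/L$, so that the normalized data are $y=\mu+Z$. The remaining decisions are the pairs $(j,v)$, where $1\le j\le L$ and $v\in\{0,\pm1\}^n$ has exactly $n_j$ nonzero entries. Their rewards are
$$g_\mu(j,v)=(1-j/L)\,v^{\rm T}\mu/n_j.$$

*Optimization.* By adding and subtracting an independent standard Gaussian vector, split $y$ into two independent copies with noise variance 2. Let $v^j$ hold the signs of the $n_j$ largest entries, in absolute value, of the first copy $y'$.

Fix $j<L$. Let $A_j$ be the mean of the $n_j$ largest values of $|\mu_i|$, and put $h=A_j-1/L$. At least $n_j/L$ coordinates satisfy $|\mu_i|\ge h$. So the expected number of coordinates with $|y'_i|>h+z_j$ is at least
$$(n_j/L)\Psi(z_j)\ge2n_{j+1}.$$
The expected number that also satisfy $\operatorname{sign}(y'_i)\mu_i<h-1/L$ is at most
$$2n\Psi(z_j+1/L)\le n_{j+1}/(2L).$$

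By Chebyshev's inequality, the first count is at least $n_{j+1}$ and the second is at most $n_{j+1}/L$, with probability tending to one uniformly in $\mu$. On that event, $(v^{j+1})^{\rm T}\mu/n_{j+1}\ge A_j-4/L$. Hence $(j+1,v^{j+1})$ is within $5/L$ of the best decision at level $j$.

The candidate at level $L$ has reward zero, and the design points have reward at most $1/L$. So one of the $L$ candidates is $5/L$-optimal. The second copy estimates the reward of each candidate with variance at most $2/n_L$, which tends to zero. Thus $e_{\rm pt}\le6/L$ for large $n$.

*Estimation.* Suppose an estimate has uniform error at most $1/30$. Fitting $\hat\mu$ to it on the level-one decisions gives $\|\hat\mu-\mu\|_1\le2n/15$.

Let $\mu$ be uniform on $\{\pm1\}^n$. Its coordinates are independent given $y$. The number of sign errors of any estimator therefore stochastically dominates that of $\operatorname{sign}(y)$, which is binomial with parameter $\mathbb P(\mathcal N(0,1)>1)>0.15$. Each sign error adds at least one to $\|\hat\mu-\mu\|_1$.

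Since $2/15<0.15$, the probability of uniform error at most $1/30$ tends to zero under this prior. Hence $e_{\rm unif}\ge1/30$ for large $n$. □
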